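# A smoothness threshold for Gaussian reward-weighted regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a Gaussian that is repeatedly reweighted by $e^{-\beta f}$ and refitted by maximum likelihood finds the minimum of a convex function $f$. This iteration is episodic reward-weighted regression with a learned covariance, and also the optimization mode of consensus-based sampling. In every dimension $d\ge2$, we prove that it converges on all coercive convex functions whose gradient has modulus of continuity $\omega$ if and only if $\int_0^1 d\delta/\omega(\delta)=\infty$. A Lipschitz gradient is therefore enough, while no Hölder exponent below one is: the mean can circle the minimizer of a strongly convex function forever. For smooth functions with condition number $\kappa$, the worst-case error after $t$ steps is $t^{-\Theta(1/\kappa)}$. Both negative results persist when the temperature is adapted under a KL budget.

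## 1 Introduction

Many derivative-free methods maintain a Gaussian over candidate solutions. They weight each candidate by its exponentiated reward and fit a new mean and covariance to the weighted candidates. In policy search this is reward-weighted regression (RWR) [9, 16]. It becomes episodic relative entropy policy search (REPS) when a KL constraint sets the temperature [10]. The same update appears in inverse problems as consensus-based sampling in optimization mode [8].

Each step increases the expected reward, but this does not imply that an optimum is reached. The covariance acts as a step size, and on a convex objective it can only shrink. If it shrinks too quickly, the mean stops making progress.

Existing results do not decide whether this happens. Štrupl et al. [17] prove global convergence of RWR when no parametric family is fitted. For the Gaussian update on smooth strongly convex functions, Carrillo et al. [8] prove that the covariance collapses in every dimension. Beyond quadratics, they prove convergence of the mean only in dimension one. To our knowledge, the multivariate question has remained open.

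We answer it with a necessary and sufficient condition on the modulus of continuity of the gradient, namely Osgood's condition. Whenever the condition fails, we build a strongly convex function on the plane and an open set of initial Gaussians from which the mean accumulates on an entire circle around the minimizer.

The construction has two further consequences: (a) on smooth strongly convex functions, reducing the error by a constant factor can take a number of steps exponential in the condition number, which matches our upper bound; (b) choosing the temperature by a KL budget or an effective sample size removes neither failure.

## 2 Background

Throughout, $f:\mathbb R^d\to\mathbb R$ is convex, coercive and continuously differentiable, and its gradient grows at most linearly. We write $f^*=\min f$. Matrix norms are operator norms. All expectations are exact, so the failures we describe are not due to sampling noise.

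### 2.1 Reweighting and Refitting

Let $q=\mathcal N(m,\Sigma)$ have precision $P=\Sigma^{-1}$, and let $\beta>0$. The expected reward is $J(q)=\mathbb E_q[e^{-\beta f}]$. One step computes

$$
p=\frac{q\,e^{-\beta f}}{J(q)},\qquad q^+=\mathcal N(m^+,\Sigma^+),\qquad m^+=\mathbb E_p[z],\quad \Sigma^+=\operatorname{Cov}_p(z).\tag{1}
$$

In the terminology of Ghosh et al. [11], $p$ is the improved policy and $q^+$ is its KL projection onto the Gaussians. The iterates are $q_{t+1}=q_t^+$, and $\beta$ is fixed unless stated otherwise. We measure progress by

$$F(q)=-\beta^{-1}\log J(q)-f^* .$$

The following facts are known [2, 8, 9, 11]. All proofs are given in the Appendix.

**Proposition 1.** *Let $g=\mathbb E_p[\nabla f]$ and $W=-\log p$.*

*(a) $m^+=m-\beta\Sigma g$, and $f(m^+)-f^*\le F(q)\le\mathbb E_q[f]-f^*$.*

*(b) $\beta\,(F(q)-F(q^+))\ge KL(q^+\|q)\ge\frac{\beta^2}{2}\,g^\top\Sigma g$.*

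*(c) If $f$ is $\mu$-strongly convex with $\mu\ge0$, then $P+\beta\mu I\preceq P^+\preceq\mathbb E_p[\nabla W\nabla W^\top]$. If $\nabla f$ is $L$-Lipschitz, the last matrix is at most $P+\beta LI$.*

### 2.2 Moduli of Continuity

A *modulus* is a continuous, concave, increasing function $\omega$ on $[0,1]$ with $\omega(0)=0$. We write $f\in C^{1,\omega}$ if, for some $K$,

$$\|\nabla f(z)-\nabla f(z')\|\le K\omega(\|z-z'\|)\qquad\text{whenever }\|z-z'\|\le1 .$$

The modulus is *Osgood* if $\int_0^1d\delta/\omega(\delta)=\infty$. Moduli that behave near zero like $\delta$ or $\delta\log(1/\delta)$ are Osgood. Those that behave like $\delta^a$ or $\delta\log^{1+a}(1/\delta)$, with $0<a<1$, are not.

## 3 Convergence of Gaussian RWR

By Proposition 1(b), each step gains at least $\beta\|g\|^2/(2\|P\|)$. Convergence therefore depends on how quickly the precision can grow.

### 3.1 Osgood's condition is sufficient

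**Proposition 2.** *Let $\omega$ be Osgood and $f\in C^{1,\omega}$. In every dimension, for every $\beta>0$ and every nondegenerate initial Gaussian, $\Sigma_t\to0$ and $f(m_t)\to f^*$.*

A Gaussian of width $\delta$ gains at most a constant times $\omega(\delta)/\delta$ in precision per step. Osgood's condition then makes the sum of the effective step sizes $1/\|P_t\|$ diverge.

### 3.2 A rate for smooth strongly convex objectives

**Proposition 3.** *Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient, where $\mu>0$. Put $\kappa=L/\mu$ and $t_0=\|P_0\|/(\beta L)$. For all $t\ge1$,*

$$f(m_{t+1})-f^*\le\Big(\mathbb E_{q_0}[f]-f^*+\frac d\beta\Big)\Big(\frac{1+t_0}{t+t_0}\Big)^{1/(2\kappa)} .$$

On a quadratic, the error is $O(t^{-2})$ whatever the condition number. The factor $1/\kappa$ in the exponent might thus look like a weakness of the proof. Section 4.3 shows that it is necessary.

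## 4 Failure of Gaussian RWR

When the covariance is small, (1) is close to an Euler step of length $\beta$ for the flow

$$\dot m=-P^{-1}\nabla f(m),\qquad\dot P=\nabla^2f(m).\tag{2}$$

The precision retains every Hessian met along the way. We exploit this by adding to $\frac12\|z\|^2$ a very narrow groove along a spiral. On the spiral, the groove leaves the gradient unchanged and adds curvature in an almost radial direction. We choose this curvature so that the accumulated precision turns each step along the spiral.

### 4.1 A groove that the Gaussian cannot leave

Let $\varepsilon>0$ be a small absolute constant. Call a smooth nonincreasing function $\eta$ on $[s_0,\infty)$ *admissible* if

$$e^{-\varepsilon s}\le\eta(s)\le\varepsilon,\qquad|\eta^{(j)}(s)|\le\varepsilon\,\eta(s)\quad(1\le j\le5).\tag{3}$$

It defines an angle $\theta$, a radius $b$, a moving frame $(n,\tau)$ and a spiral $\Gamma$:

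$$\theta(s)=\int_{s_0}^s\eta,\qquad b(s)=\exp\Big(-3\int_{s_0}^s\eta^2\Big),$$

$$n=(\cos\theta,\sin\theta),\qquad\tau=(-\sin\theta,\cos\theta),\qquad\Gamma=b\,(n-3\eta\tau).$$

**Proposition 4.** *For every admissible $\eta$ there is a $C^1$, $\frac12$-strongly convex function $f$ on $\mathbb R^2$ with $f(0)=0$ and $0\le f(z)-\frac12\|z\|^2\le\frac14$. There is also a set $\mathcal T$ of Gaussians, with a continuous label $s:\mathcal T\to[s_0+3,\infty)$, such that the following hold.*

*(i) If $\delta=\|z-z'\|>0$ and $S=\max\{s_0,200\log(1/\delta)\}$, then $\|\nabla f(z)-\nabla f(z')\|\le3\delta/\eta(S)^2$.*

*(ii) Every $s>s_0+3$ labels an interior point of $\mathcal T$. A member with label $s$ satisfies $\|m-\Gamma(s)\|\le\eta(s)^2b(s)$ and $e^{-2s}I\preceq\Sigma\preceq e^{-s/2}I$.*

*(iii) If $q\in\mathcal T$ and $0<\beta\le\|\Sigma\|^{-3/5}$, then $q^+\in\mathcal T$, and the labels satisfy $\frac12\beta e^{-2s}\le s^+-s\le e^{-s/3}$.*

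*(iv) If $q\in\mathcal T$ and $\beta\ge\|\Sigma\|^{-3/5}$, then $KL(p\|q)\ge e^{s/6}$.*

This statement concerns the exact update (1). The flow (2) is only a tool in its proof.

### 4.2 The mean can circle forever

If $\int\eta^2<\infty$ and $\int\eta=\infty$, the spiral winds infinitely often while its radius tends to $b_\infty>0$. Every non-Osgood modulus leaves room for such an $\eta$.

**Proposition 5.** *Let $\omega$ be a modulus that is not Osgood. There are a radius $b_\infty>0$ and a strongly convex $f\in C^{1,\omega}$ on $\mathbb R^2$, minimized at the origin, with the following property. For every $\beta>0$ there is a nonempty open set of initial Gaussians from which $\Sigma_t\to0$ and the accumulation points of $(m_t)$ form the circle $\|z\|=b_\infty$.*

For $d>2$, add $\frac12\sum_{i\ge3}z_i^2$ to $f$ and start from a product Gaussian. The first two coordinates then evolve as before. Together with Proposition 2, this gives our main result: **for $d\ge2$, Gaussian RWR converges from every start on every coercive convex function in $C^{1,\omega}$ if and only if $\omega$ is Osgood.**

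Taking $\omega(\delta)\asymp\delta\log^2(1/\delta)$ gives a single counterexample whose gradient is locally Hölder for every exponent below one.

### 4.3 Smooth objectives can take exponentially many steps

A constant $\eta$ gives a logarithmic spiral and a Lipschitz gradient.

**Proposition 6.** *There are absolute constants $\kappa_0$ and $C$ such that the following holds for $\beta=1$ and every $\kappa\ge\kappa_0$. There is a $\frac12$-strongly convex $f$ on $\mathbb R^2$ with $\frac\kappa2$-Lipschitz gradient, and a nonempty open set of initial Gaussians satisfying $\mathbb E_{q_0}[f]-f^*\le1$ and $\kappa^{-C}I\preceq\Sigma_0\preceq I$, from which*

$$f(m_t)-f^*\ge\tfrac14(1+t)^{-108/\kappa}\qquad\text{for all }t\ge0 .$$

Reaching error $1/8$ thus takes $e^{\Omega(\kappa)}$ steps, although the initial covariance is only polynomially small. Proposition 3 shows that $e^{O(\kappa)}$ steps suffice from such starts. Gradient descent needs $O(\kappa)$.

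### 4.4 Adapting the temperature does not help

Practical methods raise $\beta$ as the Gaussian narrows. REPS does so under a bound on $KL(p\|q)$. Another common rule keeps the relative effective sample size $J(q)^2/\mathbb E_q[e^{-2\beta f}]$ above some $\rho>0$. By Jensen's inequality, this implies $KL(p\|q)\le\log(1/\rho)$.

**Proposition 7.** *Fix $K\ge1$, and let $\beta_t>0$ be chosen by any rule with $KL(p_t\|q_t)\le K$. For the function of Proposition 5, there is a nonempty open set of initial Gaussians from which $\|m_t\|\ge b_\infty/2$ for all $t$. The bound of Proposition 6 also holds, with $\kappa_0$ depending on $K$.*

## 5 Related Work

The monotonicity of reward-weighted maximum likelihood goes back to Dayan and Hinton [9]. Akimoto and Ollivier [2] prove improvement guarantees for exponential families, and Ghosh et al. [11] give global lower bounds for an improvement step followed by a projection. Proposition 1(b) is a form of these bounds. Global convergence is known when the improved policy is kept exactly [7, 17]. Our examples show that a Gaussian projection can destroy it, even for a strongly log-concave reward.

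The closest work is that of Carrillo et al. [8]. Equation (1) is their mean-field scheme in optimization mode with memory parameter zero, and the two-sided precision bound for smooth objectives in Proposition 1(c) is theirs. Beyer [4] analyzes Gaussian natural gradient flows on quadratics. The flow (2) is the small-variance, continuous-time form of the variational adaptive Newton method [13]. Andrieu et al. [3] obtain guarantees for much rougher objectives by prescribing the variance instead of learning it.

Premature convergence is well known under truncation selection, which shrinks the variance even on a linear function [12]. Exponential weights preserve the covariance on linear functions, so that mechanism does not apply here. McKinnon [15] gave a convex counterexample for the Nelder–Mead method.

Designing a trajectory first and an objective afterwards is an established way to build counterexamples [5, 14]. Spiral grooves appear in nonconvex examples for gradient flow, where the trajectory approaches a circle of critical points [1]. Our function is strongly convex, and its limiting circle contains no critical point.

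## 6 Conclusion

We characterized the smoothness that Gaussian RWR needs on convex problems in dimension at least two. We also found its worst-case rate on smooth strongly convex problems, up to a constant factor in the exponent. Both failures arise because the learned precision never forgets curvature from regions that the mean has left.

Our bad initial conditions form open sets, but these sets are small, and we make no claim about typical starts. We have not treated finite samples or rank-based updates such as CMA-ES, which can enlarge the covariance.

## Broader Impact

These results are mathematical. For practitioners, they imply that a collapsed covariance and a stable reward do not certify optimality, even on a convex problem.

## References

[1] P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.

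[2] Y. Akimoto and Y. Ollivier. Objective improvement in information-geometric optimization. *FOGA*, 2013.

[3] C. Andrieu, N. Chopin, E. Fincato and M. Gerber. Convergence of a class of gradient-free optimisation schemes when the objective function is noisy, irregular, or both. arXiv:2512.03225, 2025.

[4] H.-G. Beyer. Convergence analysis of evolutionary algorithms that are based on the paradigm of information geometry. *Evolutionary Computation*, 2014.

[5] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.*, 2022.

[6] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, 1976.

[7] M. Brun and X. A. Sun. On the convergence of success conditioning for policy optimization. arXiv:2610.03642, 2026.

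[8] J. A. Carrillo, F. Hoffmann, A. M. Stuart and U. Vaes. Consensus-based sampling. *Stud. Appl. Math.*, 2022.

[9] P. Dayan and G. E. Hinton. Using expectation-maximization for reinforcement learning. *Neural Computation*, 1997.

[10] M. P. Deisenroth, G. Neumann and J. Peters. A survey on policy search for robotics. *Found. Trends Robotics*, 2013.

[11] D. Ghosh, M. C. Machado and N. Le Roux. An operator view of policy gradient methods. *NeurIPS*, 2020.

[12] J. Grahl, S. Minner and F. Rothlauf. Behaviour of UMDAc with truncation selection on monotonous functions. *IEEE CEC*, 2005.

[13] M. E. Khan, W. Lin, V. Tangkaratt, Z. Liu and D. Nielsen. Variational adaptive-Newton method for explorative learning. arXiv preprint, 2017.

[14] W. F. Mascarenhas. The BFGS method with exact line searches fails for non-convex objective functions. *Math. Program.*, 2004.

[15] K. I. M. McKinnon. Convergence of the Nelder–Mead simplex method to a nonstationary point. *SIAM J. Optim.*, 1998.

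[16] J. Peters and S. Schaal. Reinforcement learning by reward-weighted regression for operational space control. *ICML*, 2007.

[17] M. Štrupl, F. Faccio, D. R. Ashley, R. K. Srivastava and J. Schmidhuber. Reward-weighted regression converges to a global optimum. *AAAI*, 2022.

---

# Appendix

## A One-step inequalities

We use the Brascamp–Lieb inequality [6] in this form: if $Q\succ0$ and $W(z)-\frac12z^\top Qz$ is convex, then the density proportional to $e^{-W}$ has covariance at most $Q^{-1}$.

**Proof of Proposition 1.** We have $\nabla W=P(z-m)+\beta\nabla f$. Integration by parts gives

$$\mathbb E_p[\nabla W]=0,\qquad\mathbb E_p[(z-m^+)\nabla W^\top]=I.\tag{4}$$

(a) The first identity is the formula for $m^+$. Next, $F(q)+f^*=\mathbb E_p[f]+KL(p\|q)/\beta\ge f(m^+)$. The upper bound on $F(q)$ is Jensen's inequality.

(b) The function $\log(q^+/q)$ is quadratic, and $p$ and $q^+$ share their first two moments. Hence

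$$\log\frac{J(q^+)}{J(q)}=\log\mathbb E_p\frac{q^+}q\ge\mathbb E_p\log\frac{q^+}q=KL(q^+\|q)\ge\tfrac12(m^+-m)^\top P(m^+-m).$$

(c) The lower bound is Brascamp–Lieb. By (4), the joint covariance of $(z,\nabla W)$ has off-diagonal block $I$, and its Schur complement gives the upper bound. If $\nabla f$ is $L$-Lipschitz, then $\mathbb E_p(\partial_eW)^2=\mathbb E_p\partial_e^2W\le e^\top Pe+\beta L$ for every unit vector $e$. ∎

## B Convergence under Osgood's condition

Write $F_t=F(q_t)$, $g_t=\mathbb E_{p_t}[\nabla f]$ and $\Lambda_t=\|P_t\|$. By Proposition 1, $P_t$ is nondecreasing and

$$0\le F_{t+1}\le F_t-\frac{\beta\|g_t\|^2}{2\Lambda_t}.\tag{5}$$

**Proof of Proposition 2.**

*Step 1: $\sum_t1/\Lambda_t=\infty$.* For $\lambda>0$ put $\delta=\min\{1,\lambda^{-1/2}\}$ and $\mathcal L(\lambda)=\omega(\delta)/\delta$. Concavity of $\omega$ makes $\mathcal L$ nondecreasing.

Fix a unit vector $e$, let $\lambda=e^\top P_te$, and condition $p_t$ on a line parallel to $e$. By Brascamp–Lieb, the position $X$ on this line has variance at most $1/\lambda$. Let $X'$ be an independent copy. Cutting a segment into pieces of length at most $\delta$ gives

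$$|\partial_ef(X)-\partial_ef(X')|\le K\omega(\delta)\,(1+|X-X'|/\delta).$$

So the conditional standard deviation of $\partial_ef$ is at most $2K\mathcal L(\lambda)\lambda^{-1/2}$.

On the line, $\partial_eW=\lambda X+\beta\partial_ef+\text{const}$ has mean zero. The triangle inequality in $L^2$, averaging over lines, and Proposition 1(c) give

$$e^\top P_{t+1}e\le\lambda\Big(1+\frac{2\beta K\mathcal L(\lambda)}\lambda\Big)^2\le\lambda+K'\mathcal L(\lambda).$$

Here $K'$ is independent of $t$ and $e$, because $\mathcal L(\lambda)/\lambda$ is bounded for $\lambda\ge\lambda_{\min}(P_0)$. Thus $\Lambda_{t+1}\le\Lambda_t+K'\mathcal L(\Lambda_t)$, and

$$\frac{K'}{\Lambda_t}\ge\int_{\Lambda_t}^{\Lambda_{t+1}}\frac{d\lambda}{\lambda\mathcal L(\lambda)},\qquad\text{where}\quad\int_1^\infty\frac{d\lambda}{\lambda\mathcal L(\lambda)}=2\int_0^1\frac{d\delta}{\omega(\delta)}=\infty .$$

The sum therefore diverges if $\Lambda_t\to\infty$. It also diverges if $\Lambda_t$ is bounded. By (5), $\liminf_t\|g_t\|=0$.

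*Step 2: $\Sigma_t\to0$.* The means are bounded, since $f(m_{t+1})-f^*\le F_0$. The covariances decrease to some $\Sigma_\infty$. Write $z=m_t+\Sigma_t^{1/2}\xi$. By Proposition 1(b), $KL(q_{t+1}\|q_t)\to0$, so the mean and covariance of $\xi$ under $p_t$ tend to $0$ and $I$.

Take a subsequence with $m_t\to\bar m$, and set $\tilde f(\xi)=f(\bar m+\Sigma_\infty^{1/2}\xi)$. By dominated convergence, the density proportional to $e^{-\|\xi\|^2/2-\beta\tilde f(\xi)}$ has mean $0$ and covariance $I$. For this density, the trace of the second identity in (4) gives

$$\mathbb E\langle\xi,\nabla\tilde f(\xi)-\nabla\tilde f(0)\rangle=0 .$$

The integrand is continuous and nonnegative, so it vanishes, and $\tilde f$ is affine. A coercive function is not affine on any line. Hence $\Sigma_\infty=0$.

*Step 3.* Dominated convergence now gives $g_t-\nabla f(m_t)\to0$ and $F_t-(f(m_t)-f^*)\to0$. By Step 1, some subsequence of $(m_t)$ converges to a point with zero gradient, which is a minimizer. Since $F_t$ is monotone, $F_t\to0$. ∎

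**Proof of Proposition 3.** Proposition 1(c) gives $\beta\mu tI\preceq P_t\preceq\beta L(t+t_0)I$. View $F$ as a function of $m$, with $\Sigma=\Sigma_t$ fixed and $t\ge1$. Then $\nabla_mF=P(m-m^+)/\beta=g$, and

$$\nabla_m^2F=\frac{P-P\Sigma^+P}\beta\succeq\mu(I+\beta\mu\Sigma)^{-1}\succeq\frac\mu2I .$$

At the minimizer of $f$, Proposition 1(a) bounds $F$ by $\frac L2\operatorname{tr}\Sigma_t\le\kappa d/(2\beta t)$. Strong convexity of $F$ therefore gives $\|g_t\|^2\ge\mu\,(F_t-\kappa d/(2\beta t))$. With $a=1/(2\kappa)$, inequality (5) yields

$$F_{t+1}\le\Big(1-\frac a{t+t_0}\Big)F_t+\frac d{4\beta t(t+t_0)} .$$

Multiply by $(t+1+t_0)^a$ and use $1-a/y\le(y/(y+1))^a$. Since $a\le\frac12$, the quantity $(t+t_0)^aF_t$ increases by at most $\sqrt2\,d\,t^{-3/2}/(4\beta)$ at step $t$. These increments sum to less than $d/\beta$, so

$$(t+t_0)^aF_t\le(1+t_0)^aF_0+d/\beta .$$

Proposition 1(a) completes the proof. ∎

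## C The groove traps the Gaussian

This appendix proves Proposition 4. Primes denote derivatives in $s$, and $O(\cdot)$ hides absolute constants.

Condition (3) forces $s\ge\varepsilon^{-1}\log(1/\varepsilon)$. We write $X=\tilde O(Y)$ if $\|X\|\le e^{\gamma s}Y$, where $\gamma$ depends only on $\varepsilon$ and tends to zero with it. Absolute constants, $1/\eta$ and $1/b$ are all $\tilde O(1)$. Over a unit interval of $s$, both $\eta$ and $b$ change by a factor $1+O(\varepsilon)$. We use finitely many such estimates, so one sufficiently small $\varepsilon$ serves for all of them.

### C.1 An exact solution of the flow

Set

$$\ell=1-3\frac{\eta'}\eta+9\eta^2,\qquad c=1-2\frac{\eta'}\eta+6\eta^2,\qquad U=\frac{e^s}{\eta b}.$$

Differentiation gives $n'=\eta\tau$, $\tau'=-\eta n$, $\Gamma'=\eta b\ell\,\tau$ and $U'=U(\ell+2)/3$.

For a symmetric matrix $P$, write $A=\tau^\top P\tau$, $B=n^\top P\tau$ and $C=n^\top Pn$. If $P$ depends on $s$, then

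$$\tau^\top P'\tau=A'+2\eta B,\qquad n^\top P'\tau=B'-\eta(A-C),\qquad n^\top P'n=C'-2\eta B.\tag{6}$$

Let $\bar P(s)$ have entries $\bar A=3U$, $\bar B=-U/\eta$ and $\bar C=cU/\eta^2$. It is positive definite because $3c>1$. Define $k(s)$ by $1+k=(\bar C'+2U)/(U\ell)$, that is,

$$\eta^2k=\frac{c'+c\,(1-3\eta'/\eta+3\eta^2)+2\eta^2}\ell-\eta^2 .$$

By (3),

$$\eta^2k=1+O(\varepsilon),\qquad\eta^2k^{(j)}=O(\varepsilon)\quad(1\le j\le3).\tag{7}$$

For $\bar P$, the three expressions in (6) equal $U\ell$, $0$ and $U\ell(1+k)$. Together with $\bar P\tau=\bar Bn+\bar A\tau$, this gives

$$\bar P'=U\ell\,(I+k\,nn^\top),\qquad\bar P\,\Gamma'=-U\ell\,\Gamma .$$

After the time change $dt=U\ell\,ds$, the pair $(\Gamma,\bar P)$ therefore solves (2) for any $f$ with

$$\nabla f(\Gamma)=\Gamma,\qquad\nabla^2f(\Gamma)=I+k\,nn^\top.\tag{8}$$

### C.2 The objective

*Coordinates.* Consider $z=\Gamma(s)+r\,n(s)$ for $s>s_0$ and $|r|<\eta^2b$. We claim that this map is injective. Take two parameter pairs with $s_1<s_2$.

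- Suppose $s_2\ge s_1+1$. Since $\|\Gamma\|'=-3\eta^2b(1+O(\varepsilon))$, we have $\|\Gamma(s_1)\|-\|\Gamma(s_2)\|>2\eta(s_1)^2b(s_1)>|r_1|+|r_2|$. The images differ.
- Suppose $s_2<s_1+1$. The difference of the images has $\tau(s_1)$-component $\int_{s_1}^{s_2}\eta\,(b\ell+r_2)\,\tau(s_1)^\top\tau(s)\,ds>0$. The images again differ.

The Jacobian does not vanish, so $(s,r)$ are smooth coordinates on an open tube, with

$$\nabla r=n,\qquad\nabla s=\frac\tau{\eta(b\ell+r)} .$$

Their derivatives of orders one to three are $\tilde O(1)$. Let $b_\infty=\lim b(s)\ge0$. Points of the tube satisfy $\|z\|>\|\Gamma(s+1)\|>b_\infty$, and they approach the set $\mathcal C=\{\|z\|=b_\infty\}$ as $s\to\infty$.

*Definition.* Fix three smooth functions:

- $\psi$ has $\psi(0)=\psi'(0)=0$ and $0\le\psi''\le1$, with $\psi''=1$ on $[-1,1]$ and $\psi''=0$ outside $[-2,2]$;
- $\chi$ takes values in $[0,1]$, equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$;
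- $\zeta$ takes values in $[0,1]$, vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$.

With $w(s)=e^{-s/100}$, define

$$f(z)=\tfrac12\|z\|^2+h(z),\qquad h=\zeta(s-s_0)\,\chi\Big(\frac r{\eta^2b}\Big)\,k\,w^2\,\psi\Big(\frac rw\Big),$$

and set $h=0$ outside the tube. In the *core* $\{s\ge s_0+2,\ |r|\le w\}$ we have $h=\frac12kr^2$. Hence (8) holds for $s\ge s_0+2$.

*Regularity.* Put $a=\zeta\chi k\ge0$ and $y=r/w$. We have $|\psi(y)|\le2|y|\le2/w$ and $|\psi'|\le2$. The first two derivatives of $y$ are $\tilde O(1/w)$, and those of $aw^2$ are $\tilde O(w^2)$. The product rule gives

$$h=\tilde O(w),\qquad\nabla h=\tilde O(w),\qquad\nabla^2h=a\,\psi''(y)\,(w\nabla y)(w\nabla y)^\top+\tilde O(w).$$

Where $\psi''(y)\ne0$ we have $|r|\le2w$, so $w\nabla y=n+\tilde O(w)$. By (7),

$$0\le h\le\tfrac14,\qquad\|\nabla h\|\le e^{-s/200},\qquad-\tfrac12I\preceq\nabla^2h\preceq2\eta^{-2}I.\tag{9}$$

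The function $h$ is smooth off $\mathcal C$, and both $h$ and $\nabla h$ tend to zero at $\mathcal C$. Every line meets $\mathcal C$ in at most two points. It follows that $f$ is $C^1$ and $\frac12$-strongly convex. The origin is outside the tube, so $f(0)=0$.

*Proof of (i).* Wherever $\|\nabla h\|>\delta$, the bounds (9) give $s<S$ and $\|\nabla^2h\|\le2\eta(S)^{-2}$. On the segment $[z,z']$, integrate this Hessian bound before the first and after the last point where $\|\nabla h\|\le\delta$. If there is no such point, integrate over the whole segment. In both cases,

$$\|\nabla h(z)-\nabla h(z')\|\le2\delta+2\delta\,\eta(S)^{-2}.$$

Adding $\delta$ for the quadratic part proves (i).

### C.3 The exact solution is attracting

For $m$ in the core, with tube coordinates $(s,r)$, describe $(m,P)$ by $s$ and

$$T=\eta^2C,\qquad x_1=\frac r{\eta^2b},\qquad x_2=-\frac{\eta B}T,\qquad x_3=\frac AT .$$

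The exact solution has $x=\bar x(s)=(0,1/c,3/c)$, which is within $O(\varepsilon)$ of $x^*=(0,1,3)$. We now express (2) in these coordinates, for $x$ within $O(\varepsilon)$ of $x^*$.

Let $\phi=k'r^2/(2\eta(b\ell+r))$. In the core,

$$\nabla f=(b+r+kr)\,n+(\phi-3\eta b)\,\tau,$$

and the Hessian has entries

$$H_{nn}=1+k,\qquad H_{n\tau}=\partial_r\phi,\qquad H_{\tau\tau}=1+\frac{kr}{b\ell+r}+\frac{\partial_s\phi}{\eta(b\ell+r)} .$$

By (7), $\phi$ and $\partial_s\phi$ are $O(\varepsilon\eta b)$, and $\partial_r\phi=O(\varepsilon/\eta)$. Hence

$$\eta^2H_{nn}=1+O(\varepsilon),\qquad\eta H_{n\tau}=O(\varepsilon),\qquad H_{\tau\tau}=1+x_1+O(\varepsilon).$$

Write $\dot m=(b/T)(\eta^2\hat v\,n+\eta\hat u\,\tau)$. The equation $P\dot m=-\nabla f$ becomes

$$x_2\hat u-\hat v=1+x_1+O(\varepsilon),\qquad x_3\hat u-x_2\hat v=3+O(\varepsilon).$$

Up to $O(\varepsilon)$, its solution is

$$u=\frac{3-x_2(1+x_1)}{x_3-x_2^2},\qquad v=x_2u-1-x_1 .$$

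Comparing with $\dot m=\dot r\,n+\eta(b\ell+r)\dot s\,\tau$ gives $T\dot s=u+O(\varepsilon)$ and $T\dot x_1=v+O(\varepsilon)$. The frame identities (6) give

$$
\begin{aligned}
\dot T&=\eta^2H_{nn}+2(\eta'/\eta-\eta^2x_2)\,T\dot s,\\
\tfrac d{dt}(Tx_2)&=-\eta H_{n\tau}+(1-\eta^2x_3+x_2\eta'/\eta)\,T\dot s,\\
\tfrac d{dt}(Tx_3)&=H_{\tau\tau}+2x_2\,T\dot s .
\end{aligned}
$$

Altogether,

$$T\dot s=u+O(\varepsilon),\qquad\dot T=1+O(\varepsilon),\qquad T\dot x=V(x)+O(\varepsilon),\tag{10}$$

where

$$V(x)=\big(v,\ \ u-x_2,\ \ 1+x_1+2x_2u-x_3\big).$$

The right-hand sides of (10) depend only on $(s,x)$. Each error term is a rational function of $x$ whose numerator has coefficients $O(\varepsilon)$ and whose denominator has bounded coefficients and stays away from zero. Its gradient in $x$ is therefore also $O(\varepsilon)$.

We have $u(x^*)=1$ and $V(x^*)=0$. Taking $s$ as the independent variable gives $dx/ds=G(s,x)$, where $\bar x'=G(s,\bar x)$ and

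$$D_xG=M+O(\varepsilon),\qquad M=DV(x^*)=\begin{pmatrix}-\frac32&\frac32&-\frac12\\-\frac12&-\frac12&-\frac12\\0&3&-2\end{pmatrix}.\tag{11}$$

The characteristic polynomial of $M+I$ is $\lambda^3+\lambda^2+2\lambda+\frac12$. Its coefficients are positive and $1\cdot2>\frac12$, so all its roots have negative real part by the Routh–Hurwitz criterion. By Lyapunov's theorem, there is an inner product on $\mathbb R^3$ such that

$$\langle y,My\rangle_*\le-|y|_*^2\qquad\text{for all }y.\tag{12}$$

Define

$$\mathcal T=\big\{s\ge s_0+3,\quad|x-\bar x(s)|_*\le e^{-s/10},\quad|\log T-s|\le\sqrt\varepsilon\,s\big\}.$$

In $\mathcal T$ we have $x=x^*+O(\varepsilon)$ and $|r|\le w/4$. Moreover $x_3-x_2^2$ is close to $2$, so $P$ is positive definite, with $P=\tilde O(e^s)$ and $\Sigma=\tilde O(e^{-s})$. For $s>s_0+3$, the point with $x=\bar x(s)$ and $T=e^s$ is interior. This proves (ii).

### C.4 The exact update is nearly an Euler step

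Let $q\in\mathcal T$ and $0<\beta\le\|\Sigma\|^{-3/5}$. Then $\beta=\tilde O(e^{3s/5})$ and $\alpha:=\beta/T=\tilde O(e^{-2s/5})$. Put $g_0=\nabla f(m)$ and $H=\nabla^2f(m)$, both of which are $\tilde O(1)$. Let $R$ be the remainder of the second-order Taylor expansion of $f$ at $m$.

The ball of radius $w/4$ around $m$ lies in the core, because $\|\nabla r\|=1$ and $\nabla s=\tilde O(1)$. On this ball, the third derivatives of $f$ are $\tilde O(1)$. Outside it, (9) gives $|R(z)|\le2\|z-m\|+\eta^{-2}\|z-m\|^2$. Consequently, for all $z$,

$$R(z)=\tilde O\big(w^{-2}\|z-m\|^3\big),\qquad-R(z)\le\tfrac12\|H\|\,\|z-m\|^2,\tag{13}$$

where the second bound follows from convexity.

Set $\tilde P=P+\beta H$ and $\tilde m=m-\beta\tilde P^{-1}g_0$, and substitute $z=\tilde m+\tilde P^{-1/2}\xi$. Under $p$, the law of $\xi$ is the standard Gaussian reweighted by $e^{-\beta R}$. We have

$$\|z-m\|=\tilde O\big(e^{-2s/5}(1+\|\xi\|)\big).$$

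Since $w^{-2}=e^{0.02s}$, the bounds (13) give

$$R=\tilde O\big(e^{-1.18s}(1+\|\xi\|)^3\big),\qquad-\beta R\le\tfrac14(1+\|\xi\|^2).$$

Using $|e^{-\beta R}-1|\le\beta|R|\max\{1,e^{-\beta R}\}$, we obtain

$$\mathbb E_{\xi\sim\mathcal N(0,I)}\big[(1+\|\xi\|^2)\,|e^{-\beta R}-1|\big]=\tilde O(\beta e^{-1.18s}).$$

This quantity is much smaller than one. Under $p$, therefore, $\xi$ has mean $\tilde O(\beta e^{-1.18s})$ and covariance $I+\tilde O(\beta e^{-1.18s})$. Return to the variable $z$, and note that $\tilde P^{-1}-\Sigma=\tilde O(\beta e^{-2s})$. This gives

$$m^+-m=-\beta\Sigma g_0+\tilde O(\alpha e^{-0.18s}),\qquad\frac{P^+-P}T=\alpha H+\tilde O(\alpha e^{-0.18s}).\tag{14}$$

### C.5 The set $\mathcal T$ is invariant

Rescaling $P$ leaves $s$ and $x$ unchanged and shifts $\log T$. We may therefore compute the increments of $(s,x,\log T)$ along the segment from $(m,P/T)$ to $(m^+,P^+/T)$. By (14), this segment has length $\tilde O(\alpha)$. Along it, the mean stays in the core, and the coordinates have first and second derivatives $\tilde O(1)$.

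By Taylor's formula and (14), each increment equals $\beta$ times the corresponding time derivative under (2), up to an error

$$\tilde O(\alpha e^{-0.18s}+\alpha^2)=O(\alpha e^{-s/6}).$$

By (10), $\Delta:=s^+-s$ then lies in $[\alpha/2,2\alpha]$. This gives the two bounds on the label in (iii). Furthermore,

$$\log T^+-\log T=\Delta\,(1+O(\varepsilon)),\qquad x^+-x=\Delta\,\big(G(s,x)+O(e^{-s/6})\big).$$

The first equation preserves the constraint $|\log T-s|\le\sqrt\varepsilon\,s$.

For the remaining constraint, let $y=x-\bar x(s)$ and $y^+=x^+-\bar x(s^+)$. Since $\bar x''=O(1)$, we have $\bar x(s^+)-\bar x(s)=\Delta\,G(s,\bar x)+O(\Delta^2)$. By (11),

$$y^+=y+\Delta\,\big(My+O(\varepsilon|y|_*)+O(e^{-s/6})\big).$$

Inequality (12) and $|y|_*\le e^{-s/10}$ now give

$$|y^+|_*\le\Big(1-\frac\Delta2\Big)e^{-s/10}+O(\Delta e^{-s/6})\le\Big(1-\frac\Delta{10}\Big)e^{-s/10}\le e^{-s^+/10}.$$

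Hence $q^+\in\mathcal T$, which proves (iii).

For (iv), the derivative of $KL(p\|q)$ in $\beta$ is $\beta\operatorname{Var}_p(f)\ge0$. It therefore suffices to take $\beta=\|\Sigma\|^{-3/5}$. Then $1/\alpha=\tilde O(e^{2s/5})$. Since $\Delta\ge\alpha/2$ and $\nabla s=\tilde O(1)$, also $1/\|m^+-m\|=\tilde O(e^{2s/5})$. Using $\Sigma=\tilde O(e^{-s})$ and $1-\frac45>\frac16$,

$$KL(p\|q)=KL(p\|q^+)+KL(q^+\|q)\ge\frac{\|m^+-m\|^2}{2\|\Sigma\|}\ge e^{s/6}.\qquad∎$$

## D Lower bounds

**Proof of Proposition 5.** For $s\ge0$, let $\varphi(s)=\delta/\omega(\delta)$ with $\delta=e^{-s/200}$. This function is positive and nonincreasing, and $\int_0^\infty\varphi=200\int_0^1d\delta/\omega(\delta)<\infty$. Define

$$\eta(s)^2=\int_0^\infty\frac{y\,\varphi(y)}{(s+y)^2}\,dy .$$

The function $\eta$ is smooth and decreases to zero. It also has the following properties.

- Differentiating under the integral gives $|(\eta^2)^{(j)}|\le(j+1)!\,s^{-j}\eta^2$. Hence $\eta^{(j)}=O(s^{-j}\eta)$ for $j\le5$.
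- Restricting the integral to $[0,1]$ gives $\eta(s)\ge c_0/s$ for $s\ge1$ and some $c_0>0$.
- Restricting it to $[0,s]$ gives $\eta(s)^2\ge\varphi(s)/8$.
- Fubini's theorem gives $\int_0^\infty\eta^2=\int_0^\infty\varphi<\infty$.

Thus $\eta$ is admissible for large $s_0$, $b_\infty>0$, and $\theta(s)\to\infty$.

Take $f$ from Proposition 4. For $\delta\le e^{-s_0/200}$, part (i) bounds the variation of $\nabla f$ over distance $\delta$ by $24\,\omega(\delta)$. For the remaining $\delta\le1$, it gives a constant times $\delta$, and $\delta\le\omega(\delta)/\omega(1)$. So $f\in C^{1,\omega}$.

Given $\beta$, start at any interior point of $\mathcal T$ whose label satisfies $e^{3s/10}>\beta$. By (ii) and (iii), all iterates remain in $\mathcal T$, and their labels tend to infinity with increments tending to zero. Hence $\Sigma_t\to0$ and $m_t-b_\infty n\to0$, where $n$ is evaluated at the label of $q_t$. The angle of $n$ tends to infinity with vanishing increments, so every point of the circle is an accumulation point. ∎

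**Proof of Proposition 6.** Take the constant function $\eta=\sqrt{6/\kappa}$ and $s_0=\varepsilon^{-1}\log(1/\eta)$. It is admissible for large $\kappa$. By (i), the gradient of $f$ is Lipschitz with constant $3/\eta^2=\kappa/2$.

Start at an interior point of $\mathcal T$ with label below $s_0+4$. Part (ii) gives $\kappa^{-C}I\preceq\Sigma_0\preceq I$, and

$$\mathbb E_{q_0}[f]\le\tfrac12\big(\|m_0\|^2+\operatorname{tr}\Sigma_0\big)+\tfrac14\le1 .$$

Since $\|\Sigma\|\le1$ on $\mathcal T$, part (iii) applies at every step. It gives $e^{s^+/3}\le e^{s/3}+1$. The label $s$ of $q_t$ therefore satisfies $s-s_0\le4+3\log(1+t)$. For large $\kappa$,

$$f(m_t)\ge\tfrac12(1-\eta^2)^2\,b(s)^2=\tfrac12(1-\eta^2)^2e^{-36(s-s_0)/\kappa}\ge\tfrac14(1+t)^{-108/\kappa}.\qquad∎$$

**Proof of Proposition 7.** Start at an interior point of $\mathcal T$ with label $s>6\log K$. By (iv), the KL constraint forces $\beta_t<\|\Sigma_t\|^{-3/5}$. By induction, (iii) applies at every step.

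For the function of Proposition 5, part (ii) then gives $\|m_t\|\ge(1-\varepsilon^2)b_\infty\ge b_\infty/2$. For the function of Proposition 6, we have $s_0>6\log K$ once $\kappa$ is large. The preceding proof used only (ii) and (iii) along the trajectory, so it applies unchanged. ∎
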